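# How Much Reshuffling Does SGD Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** On strongly convex quadratic finite sums, SGD with a constant step size has a better worst-case error when its $n$ functions are reshuffled before each of $k$ epochs than when they are shuffled once. We determine how much reordering this improvement requires. Define the cost of a run as the number of times an average pair of functions changes its relative order. We prove that a run of cost $m$ improves on single shuffling by a factor of at most $\exp(O(\sqrt m+m/\log\kappa))$, where $\kappa$ is the condition number. This holds even if the orders are chosen with full knowledge of the problem. Conversely, one shuffle followed by $m$ suitably timed reversals attains a factor of this form, down to additive terms of order $1/(nk)^2+1/(nk^4)$. For large $\kappa$, the optimal factor is $e^{\pi\sqrt{2m}}$ up to a power of $m$, whereas $m$ fresh random reshuffles gain only a factor of order $m$. In particular, for bounded $\kappa$ and polynomially related $n,k$, a logarithmic number of reorderings is necessary and sufficient to match random reshuffling.

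## 1 Introduction

We consider minimizing a finite sum
$$F(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x)$$
by stochastic gradient descent (SGD) without replacement. The algorithm starts at $\mathbf x_0$ and runs for $k$ epochs with a fixed step size $\eta>0$. Epoch $t$ uses a permutation $\sigma_t$ and performs
$$\mathbf x:=\mathbf x-\eta\nabla f_{\sigma_t(j)}(\mathbf x),\qquad j=1,\dots,n .$$
Its last iterate is denoted $\mathbf x_t$. The two usual schemes are *single shuffling*, which draws one random permutation and keeps it, and *random reshuffling*, which draws a new one for every epoch.

Safran and Shamir [13] proved lower bounds of $\Omega(1/nk^2)$ for the first scheme and $\Omega(1/(nk)^2+1/nk^3)$ for the second. Both are tight for quadratics up to logarithmic factors [1, 8, 11, 13]. They concluded that the work spent on reshuffling can pay off. However, their comparison is between never changing the order and changing all of it $k-1$ times. It does not say how much of this work is needed, or how far the single shuffling bound can be improved with a limited amount of reordering.

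Later papers refined the two extremes, by finding the dependence on the condition number [2, 14] and by going beyond quadratics [6, 11]. Others proposed better orders, without limiting how much the order changes. The closest to ours is the work of Rajput, Lee and Papailiopoulos [12]. Their FlipFlop method, applied to a single shuffle, reverses the order after every epoch and has error $\tilde O(1/(nk)^2+1/nk^4)$ on quadratics. The idea of cancelling errors by reversal is theirs. Reversal is also studied in [10], and orders computed from gradients in [7]. Lower bounds for arbitrary orders appear in [2, 12], the strongest being of order $1/(nk)^2$. These bounds do not depend on the amount of reordering, and we are not aware of one that does.

In this paper we measure that amount as follows. Let $d(\sigma,\sigma')$ be the fraction of the $\binom n2$ pairs of functions which $\sigma$ and $\sigma'$ order differently (the normalized Kendall distance). A *scheme* is any rule, possibly randomized, for choosing $\sigma_1,\dots,\sigma_k$. Its *cost* is
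$$\mathbb E\sum_{t=1}^{k-1}d(\sigma_t,\sigma_{t+1}).$$
Any change of order costs at most $1$, and swapping two functions or moving one costs at most $4/n$. Thus a lower bound on the cost also bounds the number of reshuffles, swaps or moves.

| Scheme | Cost | Upper bound | Lower bound |
|---|---|---|---|
| Single shuffling | $0$ | $1/nk^2$ [1, 8] | $1/nk^2$ [13] |
| Random reshuffling | $(k-1)/2$ | $1/(nk)^2+1/nk^3$ [1, 11] | $1/(nk)^2+1/nk^3$ [13] |
| Reversal after every epoch | $k-1$ | $1/(nk)^2+1/nk^4$ [12] | |
| $m<k$ random reshuffles | $m/2$ | $1/mnk^2+1/(nk)^2$ **(Thm. 4)** | $1/mnk^2$ **(Thm. 2)** |
| Best scheme of cost $m$ | $m$ | $e^{-\Theta(m)}/nk^2+1/(nk)^2+1/nk^4$ **(Thm. 3)** | $e^{-\Theta(m)}/nk^2$ **(Thm. 1)** |

*Table 1: Expected error of the last iterate on quadratics with a fixed condition number, ignoring logarithmic factors.*

Our contributions, summarized in Table 1, are the following.

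- In Sec. 3 we prove a lower bound for every scheme of cost $m$ and every constant step size. The orders may depend on the functions.
- In Sec. 4 we show that random reordering uses its budget poorly. With $m$ reshuffles, or $mn/2$ random transpositions, the gain over single shuffling is $O(m)$.
- In Sec. 5 we prove matching upper bounds for multivariate quadratics, whose Hessians need not commute. As $m$ and $\kappa$ grow, the bounds for general schemes agree even in the constant of the exponent.

## 2 Preliminaries

Boldface letters are vectors and logarithms are natural. The letters $c,C$ denote positive universal constants, which may change between occurrences. The notation $\tilde O$ hides such constants and powers of $\log(nk)$. We make two assumptions throughout.

**Assumption 1.** Each $f_i$ is a quadratic with Hessian $0\preceq A_i\preceq LI$, and $A=\frac1n\sum_iA_i\succeq\lambda I$. The minimizer $\mathbf x^*$ of $F$ satisfies $\|\nabla f_i(\mathbf x^*)\|\le G$ for all $i$, and $\|\mathbf x_0-\mathbf x^*\|\le G/\lambda$.

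**Assumption 2.** We have $n\ge2$, $\kappa:=L/\lambda\ge64$, and $k\ge32\kappa\log^2(nk)$.

We express errors as multiples of the single shuffling rate [8, 14],
$$R:=\frac{\kappa G^2\log^2(nk)}{\lambda nk^2}.$$
For an integer budget $m\ge1$, define
$$\ell:=\min\{\log\kappa,\ \pi\sqrt{2m}\},\qquad \Psi:=\frac{\pi^2m}{\ell}+\frac\ell2,\qquad \varepsilon:=\frac{\log\ell}{\ell}.$$
The exponent $\Psi$ has order $\sqrt m+m/\log\kappa$, and equals $\pi\sqrt{2m}$ when $\log\kappa\ge\pi\sqrt{2m}$. The quantity $\varepsilon$ is at most $0.35$, and tends to zero as $\min\{m,\kappa\}\to\infty$. We will use
$$4\le\ell\le\pi\sqrt{2m}\le\Psi\le 2\pi^2m/\ell\le5m \tag{1}$$
and
$$1+\log\ell+m/\ell^2+\log(m+1)\le C\varepsilon\Psi. \tag{2}$$
The latter follows from $\varepsilon\Psi=(\pi^2m/\ell^2+\frac12)\log\ell$ and $\log m\le m/\ell^2+2\log\ell$.

**Remark 1 (Range of Parameters).** With fewer than about $\kappa$ epochs, neither single shuffling nor random reshuffling beats sampling with replacement in the worst case [14], so there is no gap to study. The condition $\kappa\ge64$ is not optimized, but the lower bound does need a range of curvatures, as explained in Sec. 3.

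**Remark 2 (Scope).** As in [13], we study the last iterate, a constant step size and quadratic functions. These restrictions matter. For general smooth functions, random reshuffling itself has error $\Omega(1/nk^2)$ [11]. Also, the lower bounds do not extend to averages of the iterates within an epoch. When all Hessians are equal, as in our constructions and in the single shuffling construction of [13], such averages converge linearly under a fixed order.

## 3 SGD with Arbitrary Reordering

We start with schemes that are restricted only by their cost.

**Theorem 1.** *For every integer $m\ge1$ there is an instance satisfying Assumption 1 such that, for every $\eta>0$ and every scheme of cost at most $m$,*
$$\mathbb E[F(\mathbf x_k)-F(\mathbf x^*)]\ \ge\ R\cdot\exp\big(-(1+C\varepsilon)\Psi\big).$$

The instance is fixed before the scheme is chosen. Taking $m$ constant shows that the $\Omega(1/nk^2)$ bound of [13] survives any bounded number of reorderings, and any $O(n)$ swaps. For $\log\kappa\ge\pi\sqrt{2m}$, the theorem gives
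$$\mathbb E[F(\mathbf x_k)-F(\mathbf x^*)]\ \ge\ c\,m^{-C}e^{-\pi\sqrt{2m}}\,R .$$

The single shuffling construction of [13] cannot yield such a result. All its functions have curvature $\lambda$, so the leading error of an epoch is damped by about $e^{-\eta\lambda n}$ in each later epoch. This error changes sign when the order is reversed. Therefore one reversal, made about $\log 2/(\eta\lambda n)$ epochs before the end, cancels the leading term altogether. Our instance instead has many curvatures, each of which forgets the past at its own rate.

The proof appears in Sec. 6.1. We write the error as an average, over pairs of functions, of a squared Laplace transform. The transformed function changes sign only when the pair changes its relative order. We then show that a function with few sign changes cannot have a very small transform on a whole interval. Estimates of this general kind, in terms of a Sobolev norm, were proved by Lederman and Steinerberger [5]. Our argument tests against a product with prescribed zeros, and uses the logarithmic integral from Newman's work on rational approximation [9].

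## 4 SGD with Partial Random Reshuffling

The natural way to save work is to reshuffle rarely or incompletely. A *partial reshuffling scheme* starts from a uniformly random order. Between consecutive epochs it either draws a fresh uniform order or applies some number (possibly zero) of random transpositions, following a timetable fixed in advance. A random transposition exchanges the contents of two independent uniform positions.

**Theorem 2.** *There is an instance satisfying Assumption 1 with the following property. Let $m\ge1$, and suppose a partial reshuffling scheme uses $m_1$ reshuffles and $m_2$ transpositions in total, where $m_1+2m_2/n\le m$. Then for every $\eta>0$,*
$$\mathbb E[F(\mathbf x_k)-F(\mathbf x^*)]\ \ge\ cR/m .$$

The proof appears in Sec. 6.2. Independent positions average out the error but do not cancel it, which is why the dependence on $m$ is only polynomial.

## 5 Tight Upper Bounds for Quadratics

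We now show that both lower bounds are attained. In this section,
$$\eta=\frac{2\log(nk)}{\lambda nk},\qquad \gamma:=\eta nL .$$
We say that epoch $k-t$ has *age* $t$, so the last epoch has age $0$.

> **Algorithm 1 (SGD with Timed Reversals).** The input is a list $0<\tau_1<\dots<\tau_r$. Draw one uniform permutation $\sigma$, and set $T_j=\lceil\tau_j/\gamma\rceil$. In the epoch of age $t$, use $\sigma$ if $|\{j:T_j\le t\}|$ is even, and the reverse of $\sigma$ otherwise.

This scheme has cost at most $r$, and does not look at the functions.

**Theorem 3.** *For every integer $m\ge1$ there is a list of at most $m$ times, depending only on $m,\kappa,n$, such that on every instance satisfying Assumption 1, Algorithm 1 has*
$$\mathbb E[F(\mathbf x_k)-F(\mathbf x^*)]\ \le\ CR\exp\Big(-\frac{\Psi}{1+C\varepsilon}\Big)+R\cdot\tilde O\Big(\frac\kappa n+\frac{\kappa^2}{k^2}\Big).$$

**Theorem 4.** *For every integer $m\ge1$ there is a partial reshuffling scheme with at most $m$ reshuffles and no transpositions, such that on every instance satisfying Assumption 1,*
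$$\mathbb E[F(\mathbf x_k)-F(\mathbf x^*)]\ \le\ \frac{CR}{m}+R\cdot\tilde O\Big(\frac\kappa n+\frac{\kappa}{k}\Big).$$

Theorems 1 and 3 determine the price of a given improvement. Let $m^*(N)$ be the least integer $m\ge1$ for which some scheme of cost at most $m$, with some step size, has error at most $R/N$ on every instance.

**Corollary 1.** *If $C\le N\le\min\{n/\kappa,\,k^2/\kappa^2\}/\log^C(nk)$, then*
$$m^*(N)=\Theta\big(\log N\cdot\log\min\{\kappa,N\}\big).$$
*If in addition $\min\{\kappa,N\}\to\infty$, then*
$$m^*(N)=(1+o(1))\cdot\begin{cases}\dfrac{\log^2N}{2\pi^2}, & N\le\kappa,\\[2ex] \dfrac{\log\kappa\cdot\log(N/\sqrt\kappa)}{\pi^2}, & N\ge\kappa.\end{cases}$$

*Proof.* Regard $\Psi$ as a function of a real variable $m$. The expression in the last display solves $\Psi=\log N$. In the stated range, the additive term in Theorem 3 is at most $R/2N$. Hence error $R/N$ requires $(1+C\varepsilon)\Psi\ge\log N$, and is attained once $\Psi\ge(1+C\varepsilon)\log(2CN)$. Since $d\log\Psi/d\log m\in[\frac12,1]$, a bounded factor in $\Psi$ corresponds to a bounded factor in $m$, and likewise for a factor $1+o(1)$. Finally, $N\to\infty$ forces $m\to\infty$, so $\varepsilon\to0$ if also $\kappa\to\infty$. ∎

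For example, fix $\kappa$ and let $n,k$ be polynomially related. Random reshuffling gains a factor of $\min\{n,k\}$ over single shuffling, up to logarithms. Obtaining this gain takes $\tilde\Theta(\min\{n,k\})$ random reshuffles, but only $\Theta(\log n)$ reversals, or $\Theta(n\log n)$ swaps, over the entire run. No scheme can do with a smaller order of either. The FlipFlop rate of [12] likewise needs only $\Theta(\log n)$ reversals rather than $k-1$.

The times in Theorem 3 come from the Hobby–Rice theorem and have no closed form. The explicit choice
$$\tau_j=\frac m\ell\Big(\cosh\frac{j\ell}m-1\Big),\qquad j=1,\dots,m, \tag{3}$$
gives the same theorem with the exponent replaced by $\Psi/30$ (Lemma 3). Here, as in Theorem 3, budgets above $C\log^2n$ are not used in full. Unevenly timed sign flips are used for a similar purpose in Uhrig's dynamical decoupling [15].

Two questions remain open. We do not show that the additive terms in Theorem 3 are optimal. Also, for a fixed $\kappa$ we determine the exponent only up to the factor $1+C\varepsilon$.

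## 6 Proofs

### 6.1 Proof of Theorem 1

Let $q_t(i)\in\{0,\dots,n-1\}$ be the number of steps that follow $f_i$ within the epoch of age $t$. For $h>0$, put
$$w_i(h)=\sum_{t=0}^{k-1}e^{-h(t+q_t(i)/n)}.$$
The main step is the following lemma, proved in Appendix A.

**Lemma 1.** *There is a universal constant $K$ for which the following holds. Let $z_0=4e^{-\ell}$ and $\Lambda=4Km/\ell^2$. Suppose that $0<\delta\le16$ and $k\delta z_0\ge\Lambda$. Then for every scheme of cost at most $m$, and an independent uniform pair $i\neq j$,*
$$\mathbb E\int_{z_0}^1\big(w_i(\delta z)-w_j(\delta z)\big)^2dz\ \ge\ \exp\big(-(1+C\varepsilon)\Psi\big).$$

**The construction.** Consider the measure $da/(\ell a)$ on $[Le^{-\ell},L/4]\subset[\lambda,L]$, whose mass is less than $1$. Its Gauss quadrature with $nk$ nodes has nodes $a_\nu$ in this interval and positive weights $\alpha_\nu$. It is exact for polynomials of degree at most $2nk-1$. The variable $\mathbf x$ consists of two scalars $u,v$ and blocks $\mathbf y_\nu\in\mathbb R^n$. Define
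$$f_i(\mathbf x)=\frac\lambda2u^2+\frac L2v^2+\sum_\nu\Big(\frac{a_\nu}2\|\mathbf y_\nu\|^2-G\sqrt{\alpha_\nu}\,\big\langle\mathbf e_i-\tfrac1n\mathbf 1,\ \mathbf y_\nu\big\rangle\Big),$$
and initialize at $u=v=G/2\lambda$, $\mathbf y_\nu=0$. Then $\mathbf x^*=0$, $F(\mathbf x^*)=0$, and Assumption 1 holds. Using separate coordinates for different ranges of $\eta$ follows [13, 14], and giving each function its own coordinates follows [12].

If $\eta\ge2/L$, then $|v|$ never decreases, so $F(\mathbf x_k)\ge G^2/\lambda\ge R$. Assume from now on that $\eta<2/L$. For $a\le L/4$, let $h(a)=-n\log(1-\eta a)$. This function is convex, vanishes at $0$, and satisfies
$$\eta n\le h'(a)\le2\eta n. \tag{4}$$
Unrolling the updates, the $i$-th coordinate of the final $\mathbf y_\nu$ is $\eta G\sqrt{\alpha_\nu}(w_i-\bar w)$. Here the $w_i$ are evaluated at $h(a_\nu)$, and $\bar w$ is their mean. Evaluating at $h(a)$, define
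$$V(a)=\sum_i(w_i-\bar w)^2=\frac1n\sum_{i<j}(w_i-w_j)^2 .$$
Each $w_i$ is a sum of powers $(1-\eta a)^s$ with $s<nk$. Hence the quadrature is exact for $aV(a)$, and
$$F(\mathbf x_k)\ \ge\ \frac{\eta^2G^2}2\sum_\nu\alpha_\nu a_\nu V(a_\nu)=\frac{\eta^2G^2}{2\ell}\int_{Le^{-\ell}}^{L/4}V(a)\,da. \tag{5}$$

We consider three cases. By Eq. (2), constant factors, $1/\ell$ and $e^{-2\Lambda}$ can all be absorbed into $e^{-C\varepsilon\Psi}$.

**Case 1: $kh(\lambda)\le\max\{\Lambda,\frac14\log(nk)\}$.** Assumption 2 gives $R\le G^2/(\lambda\sqrt{nk})$. The coordinate $u$ alone therefore yields
$$F(\mathbf x_k)\ge\frac{G^2}{8\lambda}e^{-2kh(\lambda)}\ge\frac R8e^{-2\Lambda}.$$

**Case 2: $\eta nL\ge32$.** Fix $a\in[L/8,L/4]$, so that $h=h(a)\ge4$. At least $n/h\ge1/(2\eta a)$ indices have $q_0(i)\le n/h$, and for them $w_i\ge e^{-1}$. At least $n/3$ indices have $q_0(j)\ge n/2$, and for them
$$w_j\le e^{-2}+\sum_{t\ge1}e^{-4t}<0.16 .$$
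Thus $V(a)\ge c/(\eta L)$. By Eq. (5) and Assumption 2,
$$F(\mathbf x_k)\ge\frac{c\eta G^2}{\ell}\ge\frac{cG^2}{nL\ell}\ge\frac{cR}{\ell}.$$

**Case 3: neither of the above.** By Eq. (4), $\eta\ge\log(nk)/(8\lambda nk)$, and so
$$\eta^2nLG^2\ge R/64. \tag{6}$$
Set $\delta=h(L/4)$, which lies in $[\eta nL/4,16]$. Convexity gives
$$h(\lambda)\le h(Le^{-\ell})\le\delta z_0 .$$
Hence $k\delta z_0\ge\Lambda$, and the image of $[Le^{-\ell},L/4]$ under $h$ contains $[\delta z_0,\delta]$. Substitute $h(a)=\delta z$ in Eq. (5). Since $da/dz\ge\delta/(2\eta n)\ge L/8$, we obtain
$$\mathbb E F(\mathbf x_k)\ge\frac{\eta^2G^2}{2\ell}\cdot\frac{n-1}2\cdot\frac L8\cdot\mathbb E\int_{z_0}^1\big(w_i(\delta z)-w_j(\delta z)\big)^2dz .$$
Lemma 1 and Eq. (6) complete the proof. ∎

**Remark 3 (Dimension).** For a given $\eta$ and a scheme that does not look at the functions, three dimensions suffice. Replace the blocks by one scalar $y$ with terms $\frac a2y^2-\frac G2(\xi_i-\bar\xi)y$. Here $a$ is drawn from the normalized measure above, and the $\xi_i$ are independent random signs with mean $\bar\xi$. The expected error is at least a quarter of the right side of Eq. (5), so some realization is a hard instance.

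### 6.2 Proof of Theorem 2

Use the same construction with a single block, of curvature $L/4$ and weight $1$. The arguments above give $F(\mathbf x_k)\ge cR$ if $\eta\ge2/L$, if $kh(\lambda)\le\frac14\log(nk)$, or if $\eta nL\ge32$. Otherwise Eq. (6) holds, and $h=h(L/4)$ satisfies $h\le16$ and $kh\ge1$.

The mean $\bar w$ is deterministic, and the $w_i$ are identically distributed. Hence $\mathbb EV(L/4)=n\operatorname{Var}(w_1)$.

A random transposition sends $f_1$ to each other position with probability $2/n^2$. In law, this is the same as resetting its position to a fresh uniform one with probability $2/n$. A reshuffle resets it with probability $1$. The resets split the ages into intervals $I$, whose expected number is at most $m+1$.

Given the resets, $w_1=\sum_IW_Ie^{-hq_I/n}$, where $W_I=\sum_{t\in I}e^{-ht}$ and the $q_I$ are independent and uniform. We have
$$\sum_IW_I\ge\frac1{2h},\qquad \operatorname{Var}(e^{-hq_I/n})\ge(he^{-h})^2\operatorname{Var}(q_I/n)\ge ch^2 .$$
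By Cauchy–Schwarz, the conditional variance of $w_1$ is at least $c$ divided by the number of intervals. Jensen's inequality then gives $\operatorname{Var}(w_1)\ge c/(m+1)$. Therefore
$$\mathbb EF(\mathbf x_k)\ge\frac L8\eta^2G^2\,\mathbb EV(L/4)\ge\frac{cR}m. \qquad∎$$

### 6.3 Proof of Theorem 3

Translate so that $\mathbf x^*=0$ and $F(\mathbf x^*)=0$. Then $\nabla f_i(\mathbf x)=A_i\mathbf x-\mathbf b_i$, with $\sum_i\mathbf b_i=0$ and $\|\mathbf b_i\|\le G$. Also $F(\mathbf x)=\frac12\|\mathbf x\|_A^2$, where $\|\mathbf x\|_A^2=\mathbf x^\top A\mathbf x$. Put $H=\eta nA$, whose eigenvalues are $\gamma z$ with $z\in[1/\kappa,1]$. For an order $\sigma$, define
$$\mathbf p_j=\sum_{l\le j}\mathbf b_{\sigma(l)},\qquad \bar{\mathbf p}(\sigma)=\frac1n\sum_{j=0}^{n-1}\mathbf p_j,\qquad \beta^2=\frac1n\sum_{j=0}^{n-1}\|\mathbf p_j\|^2 .$$
For a uniform $\sigma$, distinct summands of $\mathbf p_j$ have nonpositive expected inner product, so $\mathbb E\|\mathbf p_j\|^2\le nG^2$. Consequently,
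$$\eta^2L\,\mathbb E\|\bar{\mathbf p}\|^2\le\eta^2L\,\mathbb E\beta^2\le\eta^2nLG^2=4R. \tag{7}$$

We first isolate the leading term of the error, allowing any dependence between epochs.

**Proposition 1.** *Suppose each $\sigma_t$ is uniformly distributed, and let $\mathbf v=\eta\sum_{t=0}^{k-1}H(I-H)^t\,\bar{\mathbf p}(\sigma_{k-t})$. Then*
$$\mathbb EF(\mathbf x_k)\le2\,\mathbb E\|\mathbf v\|_A^2+R\cdot\tilde O\big(\kappa/n+\kappa^2/k^2\big).$$

We show how this implies the theorem, and then prove it. We may assume $m\le C\log^2n$, since a budget of that size already makes the exponential factor smaller than $1/n$.

Reversing $\sigma$ replaces $\mathbf p_j$ by $-\mathbf p_{n-j}$. Since $\mathbf p_0=\mathbf p_n=0$, it replaces $\bar{\mathbf p}$ by $-\bar{\mathbf p}$. Thus for Algorithm 1 we have $\mathbf v=\eta\,\tilde\phi(A/L)\,\bar{\mathbf p}(\sigma)$, where
$$\tilde\phi(z)=\sum_{t=0}^{k-1}(-1)^{|\{j:T_j\le t\}|}\,\gamma z(1-\gamma z)^t .$$
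Extending this sum to infinity changes it by at most $(1-\gamma z)^k\le(nk)^{-2}$, and gives $1+2\sum_j(-1)^j(1-\gamma z)^{T_j}$.

For $0\le h\le\frac12$ and integers $T\ge0$, we have $|(1-h)^T-e^{-hT}|\le Te^{-h(T-1)}h^2/2\le h$. Also $|e^{-\gamma zT_j}-e^{-z\tau_j}|\le\gamma$. Hence $|\tilde\phi-\phi|\le4m\gamma+(nk)^{-2}$ on $[1/\kappa,1]$, where
$$\phi(z)=1+2\sum_{j=1}^r(-1)^je^{-z\tau_j}. \tag{8}$$
By Eq. (7),
$$\mathbb E\|\mathbf v\|_A^2\le4R\max_{z\in[1/\kappa,1]}z\tilde\phi(z)^2\le8R\max_{z\in[1/\kappa,1]}z\phi(z)^2+R\cdot\tilde O(\kappa^2/k^2).$$
Lemma 2 in Appendix B supplies times for which the last maximum is at most $C\exp(-\Psi/(1+C\varepsilon))$. ∎

#### 6.3.1 Proof of Proposition 1

Let $\Gamma=2\lceil\log_2\kappa\rceil$. Assumption 2 gives $\gamma\le\frac18$ and $4\gamma\Gamma\le1$.

**One epoch.** Consider an epoch with order $\sigma$ and inner iterates $\mathbf y_0=\mathbf x,\dots,\mathbf y_n$. Then
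$$\mathbf y_j=\mathbf x+\eta\mathbf p_j-\mathbf d_j,\qquad \mathbf d_j=\eta\sum_{l\le j}A_{\sigma(l)}\mathbf y_{l-1}.$$
Substituting the first identity into $\mathbf d_n$, and using $\mathbf p_n=0$, we get
$$\mathbf y_n=(I-H)\mathbf x-\eta H\bar{\mathbf p}+H\boldsymbol\xi, \tag{9}$$
where
$$A\boldsymbol\xi=\frac1n\sum_jA_{\sigma(j)}\mathbf d_{j-1}-\eta\mathbf Z,\qquad \mathbf Z=\frac1n\sum_j(A_{\sigma(j)}-A)\mathbf p_{j-1}.$$

For a sequence $\mathbf u=(\mathbf u_0,\dots,\mathbf u_{n-1})$, define the seminorm $[\mathbf u]^2=\frac1n\sum_j\mathbf u_{j-1}^\top A_{\sigma(j)}\mathbf u_{j-1}$. Cauchy–Schwarz gives
$$\Big\|A^{-1/2}\frac1n\sum_jA_{\sigma(j)}\mathbf u_{j-1}\Big\|\le[\mathbf u],\qquad \|\mathbf d_j\|\le\eta n\sqrt L\,[\mathbf y].$$
The second inequality implies $[\mathbf d]\le\gamma[\mathbf y]\le\gamma(\|\mathbf x\|_A+\eta\sqrt L\beta+[\mathbf d])$. Solving for $[\mathbf d]$ and applying the first inequality,
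$$\|\boldsymbol\xi\|_A\le2\gamma\|\mathbf x\|_A+2\gamma\eta\sqrt L\,\beta+\eta\|\mathbf Z\|/\sqrt\lambda. \tag{10}$$

By linearity, $\mathbf x_k$ is the sum of the outputs of two runs: one with all $\mathbf b_i=0$, and one with $\mathbf x_0=0$.

**The run with $\mathbf b_i=0$.** Here $\|\boldsymbol\xi\|_A\le2\gamma\|\mathbf x\|_A$, so Eq. (9) gives
$$\|\mathbf y_n\|^2\le\|\mathbf x\|^2-\eta n\big(2(1-2\gamma)-\gamma(1+2\gamma)^2\big)\|\mathbf x\|_A^2\le(1-\eta n\lambda)\|\mathbf x\|^2 .$$
The output therefore has squared $A$-norm at most $L(nk)^{-2}G^2/\lambda^2\le R/n$.

**The run with $\mathbf x_0=0$.** Write $|\mathbf u|=(\mathbb E\|\mathbf u\|_A^2)^{1/2}$ and $\omega=2\sqrt R$. Lemma 4 states that $\mathbb E\|\mathbf Z\|^2\le L^2G^2$. Together with Eqs. (7) and (10), this shows that in epoch $s$,
$$|\eta\bar{\mathbf p}(\sigma_s)|\le\omega,\qquad |\boldsymbol\xi_s|\le2\gamma|\mathbf x_{s-1}|+\zeta,\qquad \zeta:=\omega\big(2\gamma+\sqrt{\kappa/n}\big).$$
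Unrolling Eq. (9),
$$\mathbf x_s=\sum_{t=0}^{s-1}H(I-H)^t\big(\boldsymbol\xi_{s-t}-\eta\bar{\mathbf p}(\sigma_{s-t})\big).$$
The spectrum of $H$ is covered by $\lceil\log_2\kappa\rceil$ intervals of the form $[h/2,h]$, and $\sum_th(1-h/2)^t=2$. Thus $\sum_t\|H(I-H)^t\|\le\Gamma$. The same bound holds in the $A$-norm, because $H$ commutes with $A$.

Let $M=\max_s|\mathbf x_s|$. Then $M\le\Gamma(\omega+2\gamma M+\zeta)$, so $M\le2\Gamma(\omega+\zeta)$. It follows that
$$|\mathbf x_k+\mathbf v|\le\Gamma(2\gamma M+\zeta)\le4\gamma\Gamma^2\omega+2\Gamma\zeta=\sqrt R\cdot\tilde O\big(\kappa/k+\sqrt{\kappa/n}\big).$$

The full iterate is the sum of $-\mathbf v$, this remainder, and the output of the first run. Its squared $A$-norm is at most three times the sum of theirs, which proves the proposition. ∎

### 6.4 Proof of Theorem 4

Let $P(t)=\gamma t/(1+\gamma t)$. Split the ages into at most $m+1$ intervals $J$ according to the value of $\lfloor(m+1)P(t)\rfloor$, and use an independent uniform order in each. The corresponding vectors $\bar{\mathbf p}$ are independent, identically distributed and centered. By Eq. (7),
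$$\mathbb E\|\mathbf v\|_A^2\le4R\max_{z\in[1/\kappa,1]}z\sum_J\Big(\sum_{t\in J}\gamma z(1-\gamma z)^t\Big)^2 .$$
The increments $\rho_t=P(t+1)-P(t)$ satisfy $\gamma/(2+\gamma t)^2\le\rho_t\le\gamma$. Their sum over any $J$ is at most $1/m+\gamma$. By Cauchy–Schwarz with weights $\rho_t$, the sum over $J$ is at most
$$\Big(\frac1m+\gamma\Big)\sum_{t\ge0}\gamma z^2e^{-2\gamma zt}(2+\gamma t)^2\le\frac Cz\Big(\frac1m+\gamma\Big).$$
Since $\gamma=\tilde O(\kappa/k)$, the theorem follows from Proposition 1. ∎

## References

[1] K. Ahn, C. Yun and S. Sra. SGD with shuffling: optimal rates without component convexity and large epoch requirements. NeurIPS, 2020.

[2] J. Cha, J. Lee and C. Yun. Tighter lower bounds for shuffling SGD: random permutations and beyond. ICML, 2023.

[3] T. Ganelius. Rational approximation to $x^\alpha$ on $[0,1]$. *Analysis Mathematica* 5, 1979.

[4] C. R. Hobby and J. R. Rice. A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.* 16, 1965.

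[5] R. R. Lederman and S. Steinerberger. Lower bounds for truncated Fourier and Laplace transforms. *Integral Equations and Operator Theory* 87, 2017.

[6] J. Li. Centered permutation prefixes for SGD with random reshuffling: sharp rates, Hölder geometry, and composite proximal extensions. arXiv:2609.04578, 2026.

[7] Y. Lu, W. Guo and C. De Sa. GraB: finding provably better data permutations than random reshuffling. NeurIPS, 2022.

[8] K. Mishchenko, A. Khaled and P. Richtárik. Random reshuffling: simple analysis with vast improvements. NeurIPS, 2020.

[9] D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.* 11, 1964.

[10] L. M. Nguyen, D. T. Phan and J. Kalagnanam. Learning to shuffle: block reshuffling and reversal schemes for stochastic optimization. arXiv:2604.00260, 2026.

[11] S. Rajput, A. Gupta and D. Papailiopoulos. Closing the convergence gap of SGD without replacement. ICML, 2020.

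[12] S. Rajput, K. Lee and D. Papailiopoulos. Permutation-based SGD: is random optimal? ICLR, 2022.

[13] I. Safran and O. Shamir. How good is SGD with random shuffling? COLT, 2020. arXiv:1908.00045.

[14] I. Safran and O. Shamir. Random shuffling beats SGD only after many epochs on ill-conditioned problems. NeurIPS, 2021.

[15] G. S. Uhrig. Keeping a quantum bit alive by optimized $\pi$-pulse sequences. *Phys. Rev. Lett.* 98, 2007.

## A Proof of Lemma 1

Let $K\ge2$. Until $K$ is fixed in Sec. A.4, no constant depends on it. Set
$$\ell'=\ell-2\log\ell,\qquad s_1=Km,\qquad s_2=s_1e^{\ell'}.$$
Since $\ell\ge4$, we have
$$\ell'\ge1,\qquad \frac1{\ell'}\le\frac{1+7\varepsilon}\ell,\qquad z_0\le\frac1{10},\qquad z_0s_2=\Lambda\le\frac{s_1}4 .$$
The hypothesis of the lemma says that $s_2\le k\delta$. Let $\mu$ be the probability measure $ds/(\ell's)$ on $[s_1,s_2]$.

### A.1 Reduction to a pair with few order changes

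Associate the interval $E_t=[\delta t,\delta(t+1)]$ with the epoch of age $t$. Let $J_t\subset E_t$ be the interval between $\delta(t+q_t(i)/n)$ and $\delta(t+q_t(j)/n)$. Let $\chi$ equal $\operatorname{sign}(q_t(j)-q_t(i))$ on $J_t$, and vanish outside these intervals. Then
$$\varphi(z):=w_i(\delta z)-w_j(\delta z)=z\int_0^\infty\chi(s)e^{-zs}ds .$$
In particular, $|\varphi(z)|\le1$ for $z>0$.

Let $r$ be the number of times the pair changes its relative order. These changes occur at distinct multiples $\tau_1,\dots,\tau_r$ of $\delta$. By the definition of cost, $\mathbb Er\le m$, so $\Pr(r\le m)\ge1/(m+1)$.

For $s\in E_t$ let $\theta(s)=|J_t|/\delta$, and put $Y=\int\log(1/\theta)\,d\mu$. Whatever the orders are, $\theta(s)$ takes each of the values $1/n,\dots,(n-1)/n$ with probability at most $2/n$. Hence $\mathbb E\,\theta(s)^{-1/2}\le4$, and Jensen's inequality gives $\mathbb Ee^{Y/2}\le4$. By Markov's inequality, the event
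$$r\le m\quad\text{and}\quad e^{Y/2}\le8(m+1) \tag{11}$$
has probability at least $1/(2(m+1))$. We fix an outcome in this event.

### A.2 The test function

Put $M_l=\max\{\tau_l,s_1\}$, and define
$$Q(s)=(s+s_1)^{-3/2}\prod_{l=1}^r\frac{s-\tau_l}{s+M_l},\qquad g(s)=e^{-z_0s}Q(s).$$
On the positive axis, $g$ changes sign exactly at the points $\tau_l$. Thus $\chi g$ has constant sign, and
$$\mathcal I:=\Big|\int_0^\infty\chi g\Big|=\sum_t\int_{J_t}|g| .$$

We first bound $\mathcal I$ from above in terms of $\varphi$. The function $Q$ is analytic for $\operatorname{Re}s>-s_1$. Each factor in the product has modulus at most $1$ when $\operatorname{Re}s\ge0$. It has modulus at most $5$ when $\operatorname{Re}s\ge-s_1/2$, because there $|s+M_l|\ge M_l/2$ and $|s-\tau_l|\le|s+M_l|+2M_l$. Hence, for $y>0$, the integral
$$\psi(y)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=b}Q(s)e^{ys}ds$$
converges absolutely and does not depend on $b\ge-s_1/2$. By Fubini's theorem and Cauchy's formula, $Q(s)=\int_0^\infty\psi(y)e^{-ys}dy$ for $s\ge0$. The choices $b=1/y$ and $b=-s_1/2$ give, respectively,
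$$|\psi(y)|\le C\sqrt y,\qquad |\psi(y)|\le C\,5^me^{-ys_1/2}.$$
A second application of Fubini's theorem yields
$$\int_0^\infty\chi g=\int_{z_0}^\infty\psi(z-z_0)\frac{\varphi(z)}z\,dz .$$
On $[z_0,1]$ we use the first bound on $\psi$ and Cauchy–Schwarz. On $[1,\infty)$ we use the second bound and $|\varphi|\le1$. The result is
$$\mathcal I\le C\sqrt\ell\,\Big(\int_{z_0}^1\varphi^2\Big)^{1/2}+C\,5^me^{-0.45s_1}. \tag{12}$$

### A.3 A lower bound on $\mathcal I$

Fix $t$. On $E_t$, write $|g|$ as a positive function $U$ times the factors $|s-\tau_l|$ for which $\tau_l$ is an endpoint of $E_t$. There are at most two such factors. On each side of $E_t$, the remaining zeros lie at distances at least $\delta,2\delta,\dots$. Therefore
$$|(\log U)'|\le z_0+\frac3{2s_1}+\frac m{s_1}+\frac2\delta(1+\log m)\le3+\frac2\delta(1+\log m).$$
Since $\delta\le16$, the function $U$ varies by a factor of at most $Cm^2$ over $E_t$. Points in the middle third of $J_t$ are at distance at least $\delta\theta/3$ from both endpoints of $E_t$. It follows that
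$$\int_{J_t}|g|\ge cm^{-2}\theta^3\int_{E_t}|g| .$$
Summing over $t$, and using $s_2\le k\delta$, $\ell'\ge1$ and Jensen's inequality,
$$\mathcal I\ge cm^{-2}\int\theta(s)^3s|g(s)|\,d\mu\ge cm^{-2}e^{-3Y}\exp\Big(\int\log\big(s|g(s)|\big)\,d\mu\Big).$$
On $[s_1,s_2]$ we have
$$s|g(s)|\ge c\,e^{-\Lambda}s^{-1/2}\prod_{l=1}^r\frac{|s-M_l|}{s+M_l}.$$
Moreover $\int\log s\,d\mu=\log s_1+\ell'/2$, and for every $M>0$,
$$\int_0^\infty\log\frac{s+M}{|s-M|}\,\frac{ds}s=4\sum_{p\ge0}\frac1{(2p+1)^2}=\frac{\pi^2}2 .$$
The last integrand is nonnegative, so each zero contributes at least $-\pi^2/(2\ell')$ to the $\mu$-integral. Using Eq. (11), we conclude that
$$\mathcal I\ \ge\ \frac{c}{m^{8}\sqrt{s_1}}\exp\Big(-\Lambda-\frac{\pi^2m}{2\ell'}-\frac{\ell'}4\Big)\ \ge\ \frac{c}{m^{8}\sqrt{s_1}}\exp\Big(-\Lambda-\frac{(1+7\varepsilon)\Psi}2\Big). \tag{13}$$

### A.4 Combining the bounds

By Eq. (1) and $\Lambda\le Km/4$, the right side of Eq. (13) is at least $cK^{-1/2}e^{-Km/4-Cm}$. The last term of Eq. (12) is $C5^me^{-0.45Km}$. We fix a universal $K$ so large that this term is at most half the right side of Eq. (13), for every $m\ge1$. Then, on the event (11),
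$$\int_{z_0}^1\varphi^2\ \ge\ \frac{c}{\ell\,m^{17}}\exp\big(-2\Lambda-(1+7\varepsilon)\Psi\big).$$
Multiplying by the probability of the event and applying Eq. (2) proves the lemma. ∎

## B Technical Lemmas

We use the following theorem. Its usual statement is on $[0,1]$, and this version follows by a change of variables.

**Theorem 5 (Hobby and Rice [4]).** *For any real $g_1,\dots,g_m\in L^1(0,\infty)$, there is a step function $\chi:(0,\infty)\to\{-1,1\}$ with at most $m$ jumps such that $\int\chi g_j=0$ for all $j$.*

The estimate for the product $B$ in the next proof is of a classical type [3, 9]. We prove the version we need.

**Lemma 2.** *There are $r\le m$ times $0<\tau_1<\dots<\tau_r$ such that the function $\phi$ in Eq. (8) satisfies*
$$\max_{z\in[1/\kappa,1]}z\phi(z)^2\le C\exp\big(-\Psi/(1+C\varepsilon)\big).$$

*Proof.* Let $z_1,\dots,z_m>0$ be distinct. Apply Theorem 5 to the functions $e^{-z_js}$, and normalize $\chi$ to equal $1$ near $0$. If the $\tau_j$ are its jumps, then $\phi(z)=z\int_0^\infty\chi(s)e^{-zs}ds$, so $\phi$ vanishes at every $z_j$. By Eq. (8), $|\phi|\le2m+1$ on the closed right half-plane. The product
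$$B(z)=\prod_{j=1}^m\frac{z-z_j}{z+z_j}$$
has modulus $1$ on the imaginary axis and at infinity. The maximum principle, applied to $\phi/B$, gives $|\phi(z)|\le(2m+1)|B(z)|$ for $z>0$.

It remains to choose the zeros. Let $D=\log\ell$, and consider the density
$$\rho(u)=\frac{\vartheta}{\pi^2}(\Psi+D-u),\qquad -D\le u\le\ell+D,$$
where $\vartheta$ makes the total mass $m$. Since $\ell(\Psi-\ell/2)=\pi^2m$ and $\Psi\ge\ell$,
$$1\le\frac1\vartheta=\Big(1+\frac{2D}\ell\Big)\Big(1+\frac D{\Psi-\ell/2}\Big)\le(1+2\varepsilon)^2 .$$
Let $u_j$ be the point with mass $j-\frac12$ to its left, and take $z_j=e^{-u_j}$.

Fix $z=e^{-u}$ with $0\le u\le\ell$. Let $\mathcal N(y)$ be the number of points $u_j$ in $[u-y,u+y]$. Since $\rho$ is linear, for $y\le D$ this interval has mass $2y\rho(u)$. Hence
$$\mathcal N(y)\ge2y\rho(u)-\min\{2y\rho(u),1\}\qquad(y\le D).$$
Using $\rho(u)\le Cm$, we obtain
$$-\log B(z)^2=2\sum_j\log\coth\frac{|u-u_j|}2=\int_0^\infty\frac{2\mathcal N(y)}{\sinh y}dy\ \ge\ \rho(u)\int_0^D\frac{4y\,dy}{\sinh y}-C\log(m+1).$$
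Write the last integral as $\pi^2\vartheta'$. Its value over $(0,\infty)$ is $\pi^2$, so $0\le1-\vartheta'\le CDe^{-D}=C\varepsilon$. Also $\vartheta'\ge c$, since $D\ge\log4$. Thus $1\ge\vartheta\vartheta'\ge1/(1+C\varepsilon)$, and
$$-\log\big(zB(z)^2\big)\ge u+\vartheta\vartheta'(\Psi-u)-C\log(m+1)\ge\frac\Psi{1+C\varepsilon}-C\log(m+1).$$

If $1/\kappa\le z<e^{-\ell}$, then $\ell<\log\kappa$. In that case $\ell=\Psi$, so $zB(z)^2\le e^{-\Psi}$. Altogether,
$$\max_{z\in[1/\kappa,1]} z\phi(z)^2\le(m+1)^C\exp\big(-\Psi/(1+C\varepsilon)\big).$$

Finally, we absorb the prefactor. If $\varepsilon$ is below a small universal constant, Eq. (2) absorbs it at the price of a larger $C$. Otherwise, $\Psi\ge\sqrt m$ bounds it by a constant times $\exp(\Psi/(2+2C\varepsilon))$, and $2+2C\varepsilon\le1+C'\varepsilon$ for a universal $C'$. ∎

**Lemma 3.** *For the times in Eq. (3), we have $\max_{z\in[1/\kappa,1]}z\phi(z)^2\le Ce^{-\Psi/30}$.*

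*Proof.* Since $|\phi|\le1$ on the positive axis, the range $z<e^{-\ell}$ is handled as in Lemma 2. Let $e^{-\ell}\le z\le1$. Put $\Delta=\ell/m\le\pi\sqrt2$ and $f(x)=\exp(-z(\cosh x-1)/\Delta)$, so that
$$\phi(z)=\sum_{|j|\le m}(-1)^jf(j\Delta).$$
Extending this alternating sum to all integers changes it by at most $2f(\ell)\le2e^{-1/(3\Delta)}$.

By Poisson summation, the full sum equals $\Delta^{-1}\sum_{l\text{ odd}}\hat f(\pi l/\Delta)$, where $\hat f(\xi)=\int f(x)e^{-\mathrm i\xi x}dx$. We have
$$|f(x\pm\mathrm i\pi/3)|\le e^{1/(2\Delta)}e^{-zx^2/(4\Delta)} .$$
Shifting the contour therefore gives $|\hat f(\xi)|\le e^{1/(2\Delta)-\pi|\xi|/3}\sqrt{4\pi\Delta/z}$. Hence the full sum has absolute value at most $Cz^{-1/2}e^{-2/\Delta}$. We conclude that $z\phi(z)^2\le Ce^{-2m/(3\ell)}$, and Eq. (1) gives $2m/(3\ell)\ge\Psi/30$. ∎

**Lemma 4.** *For a uniform order $\sigma$, the vector $\mathbf Z$ of Sec. 6.3.1 satisfies $\mathbb E\|\mathbf Z\|^2\le L^2G^2$.*

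*Proof.* Let $D_i=A_i-A$, so that $\sum_iD_i=0$ and $\|D_i\|\le L$. Generate $\sigma$ by sorting independent uniform variables $U_1,\dots,U_n\in[0,1]$. Then
$$n\mathbf Z=\sum_{i\ne j}\mathbf 1\{U_j<U_i\}\,D_i\mathbf b_j .$$
Write $\mathbf 1\{U_j<U_i\}=\frac12+(U_i-U_j)+X_{ij}$. Then $X_{ij}=-X_{ji}$ and $|X_{ij}|\le\frac12$. Moreover, $X_{ij}$ has mean zero given either $U_i$ or $U_j$, so the variables for distinct unordered pairs are uncorrelated.

The terms involving $U_i-U_j$ sum to zero, because $\sum_iD_i=0$ and $\sum_j\mathbf b_j=0$. Thus
$$n\mathbf Z=-\frac12\sum_iD_i\mathbf b_i+\sum_{i<j}X_{ij}(D_i\mathbf b_j-D_j\mathbf b_i),$$
and
$$\mathbb E\|n\mathbf Z\|^2\le\frac{n^2L^2G^2}4+\binom n2L^2G^2\le n^2L^2G^2 . \qquad∎$$
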